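# Dimension Free Correlation Gap Bounds for Gross Substitutes under Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise independent correlation gap compares two ways of maximizing the expectation of a set function with fixed marginal probabilities: over all joint distributions, and over the pairwise independent ones. Ramachandra and Natarajan conjectured that this ratio is at most $4/3$ for monotone submodular functions. The conjecture holds for $n\le4$ and fails for $n\ge5$. Ramachandra recently showed that coverage functions drive the ratio up to $e/(e-1)$, its worst case value under mutual independence.

We prove the $4/3$ bound in every dimension for all monotone gross substitutes functions, including all weighted matroid rank functions. The bound is tight, and a distribution achieving it can be sampled in expected polynomial time. The proof rounds any point of a matroid base polytope to an exactly pairwise independent set that contains each element of a random base with probability at least $3/4$. Among families of sets of equal size, only matroid bases admit such a rounding. We then show that, when pairwise independence is relaxed to positive correlation, the $4/3$ bound holds for every nonnegative monotone function. This settles a question of Ramachandra without using submodularity. Finally, we show that the gap for gross substitutes tends to $1$, uniformly in $n$, as the largest marginal probability tends to zero. This is the regime in which coverage functions approach $e/(e-1)$.

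## 1 Introduction

Let $N=\{1,\dots,n\}$ and let $f:2^N\to\mathbb R_+$ be monotone. We identify sets with their incidence vectors, and write $S+i$ and $S-i$ for adding and removing an element. A random set $X\subseteq N$ has *marginals* $x$ if $\mathbb E X=x$. The concave closure of $f$ and its pairwise independent extension are

$$
f^+(x)=\max\{\mathbb E f(X):\ \mathbb E X=x\},\tag{1}
$$

$$
f^{++}(x)=\max\{\mathbb E f(X):\ \mathbb E X=x,\ \ \mathbb E X_iX_j=x_ix_j\ \text{ for all } i\ne j\}.\tag{2}
$$

Let $F(x)$ be the expectation of $f$ when the elements are mutually independent, so that $F\le f^{++}\le f^+$. For monotone submodular functions, the correlation gap $f^+/F$ is at most $e/(e-1)$ [2, 4]. The *pairwise independent correlation gap* $f^+/f^{++}$ was studied in [18, 19] to find out how much of this loss can be recovered by weakening independence.

Several of the main applications of the correlation gap concern weighted matroid rank functions,
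$$f(S)=\max\Big\{\sum_{i\in I}w_i:\ I\subseteq S\text{ independent}\Big\},\qquad w\ge0 .$$
Their gap governs contention resolution and sequential posted pricing [5, 13, 23]. These functions belong to the class of *gross substitutes* functions, as do unit demand, assignment and laminar concave valuations [15]. By [9], $f$ is gross substitutes exactly when, for all $S,T\subseteq N$ and $i\in S\setminus T$,

$$
f(S)+f(T)\le\max\Big\{f(S-i)+f(T+i),\ \max_{j\in T\setminus S}\big[f(S-i+j)+f(T+i-j)\big]\Big\}.\tag{3}
$$

Every such function is submodular. Under mutual independence, restricting to this class does not improve the worst case: the rank one function $\min\{|S|,1\}$ with marginals $1/n$ already approaches $e/(e-1)$.

Under pairwise independence, Ramachandra and Natarajan proved a tight bound of $4/3$ for the rank one function [18]. They obtained $4k/(4k-1)$ for uniform matroids of rank $k$ with identical marginals [17]. For general monotone submodular functions they proved $4/3$ when $n=3$, and when the marginals are sufficiently small or large in terms of $n$ [19]. They conjectured that $4/3$ always holds.

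## 2 Recent Developments and Our Contributions

A coverage function on five elements with ratio $640/479$ refutes the conjecture [20]. Ramachandra [16] then proved the bound for $n=4$ and gave coverage functions, with marginals tending to zero, whose ratio tends to $e/(e-1)$. That paper closes by suggesting that $4/3$ may still hold under positive correlations.

These results leave open whether pairwise independence gives any dimension free improvement for general matroids. We prove the following.

1. **Gross substitutes.** The $4/3$ bound holds for every monotone gross substitutes function, every $n$ and all marginals (Theorem 1). Moreover, doubling the marginals removes the loss entirely.
2. **Positive correlations.** If the pair constraints in (2) are relaxed to $\mathbb E X_iX_j\ge x_ix_j$, the $4/3$ bound holds for every nonnegative monotone function (Theorem 3).
3. **Small marginals.** If all marginals are at most $p$, then as $p\to0$ the gap is $1+O(p^{1/3})$ for gross substitutes and $1+O(p^{1/2})$ for weighted matroid rank functions, uniformly in $n$ (Theorem 4).

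**Table 1.** Worst case ratios for nonnegative monotone functions.

| Functions | Marginals | Pair constraints | Ratio | Reference |
|---|---|---|---|---|
| Submodular, $2\le n\le4$ | arbitrary | independence | $4/3$ | [16, 19] |
| Submodular, $n\to\infty$ | tending to $0$ | independence | $e/(e-1)$ | [16] |
| Rank one | arbitrary | independence | $4/3$ | [18] |
| Uniform matroid of rank $k$ | identical | independence | $4k/(4k-1)$ | [17] |
| Gross substitutes, any $n\ge2$ | arbitrary | independence | $4/3$ | Theorem 1 |
| All, any $n\ge2$ | arbitrary | positive correlation | $4/3$ | Theorem 3 |
| Gross substitutes, any $n$ | tending to $0$ | independence | $1+o(1)$ | Theorem 4 |

As in (2), we choose the pairwise independent distribution. When an adversary chooses it the problem is different, and general matroids admit no constant guarantee [6]; see also [12].

Sections 3, 4 and 5 prove the three results in order, and Section 6 lists open questions. Standard arguments and the running time analysis appear in Appendix A.

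## 3 A $4/3$ bound for gross substitutes functions

For $0<b\le2$, write $bx\wedge\mathbf 1$ for the vector with entries $\min\{bx_i,1\}$.

**Theorem 1 (Pairwise independent correlation gap for gross substitutes).** *Let $f:2^N\to\mathbb R_+$ be monotone and gross substitutes, and let $x\in[0,1]^n$. Then*
$$f^+(x)\le\tfrac43\,f^{++}(x).$$
*More generally, for every $0<b\le2$,*
$$f^{++}(bx\wedge\mathbf 1)\ \ge\ \Big(b-\frac{b^2}4\Big)f^+(x).\tag{4}$$
*The constant is best possible for every such $b$ and every $n\ge2$. Given rational data and a value oracle for $f$, a distribution achieving (4) can be sampled in expected polynomial time.*

We derive Theorem 1 from a rounding theorem that involves no objective function. The *base polytope* of a matroid is the convex hull of its bases.

**Theorem 2 (Pairwise independent rounding).** *Let $P$ be the base polytope of a matroid on $N$, let $z\in P$, and let $0<b\le2$. There are jointly distributed random sets $X,Y\subseteq N$ such that:*

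*(i) $Y$ is always a base, and $\mathbb EY=z$;*

*(ii) $X$ is pairwise independent with marginals $bz\wedge\mathbf 1$;*

*(iii) for every base $B$ and every $i\in B$,*
$$\Pr(i\in X,\ Y=B)\ge(b-b^2/4)\Pr(Y=B).$$

The argument has four steps.

1. Lemma 2 expresses $f^+(x)$ as the expected value of a random matroid base. Only the marginals of this base matter.
2. Lemma 4 modifies any random set so that all its covariances are nonnegative, while retaining the original set with probability at least $b-b^2/4$.
3. We apply this modification independently on the components of the smallest face containing $z$. Two elements can then have positive covariance only if they lie in the same component.
4. For such a pair $i,j$, the point $z$ can move in both directions along $e_i-e_j$. A random move of mean zero creates negative covariance on this pair and on no other. Mixing these moves with the option of stopping cancels all covariances.

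The moves in the last step are those of pipage rounding [1, 4]. The new ingredients are the modification in the second step and the stopping rule.

**Remark 1 (Tightness).** Take $f(S)=\min\{|S|,1\}$ and $x=(\frac12,\frac12,0,\dots,0)$. Then $f^+(x)=1$ and $f^{++}(bx)=1-(1-b/2)^2=b-b^2/4$. For $b=1$ this is a tight instance from [18].

**Remark 2 (Contention resolution).** For $b\le1$, the set $X\cap Y$ is independent in the matroid. Given $i\in X$, it contains $i$ with probability at least $1-b/4$. For mutually independent elements, the optimal guarantee over all matroids is the smaller number $(1-e^{-b})/b$ [5].

### 3.1 Preliminary results

We use two known facts about base polytopes; see [10] and [7, Section 2].

**Lemma 1 (Edges and faces).**

*(a) A nonempty family of sets of equal size is the family of bases of a matroid if and only if every edge of its convex hull joins sets $S,T$ with $|T\setminus S|=1$.*

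*(b) Let $P$ be a base polytope, and let $G(z)$ be the smallest face containing $z\in P$. There is a partition of $N$ into sets $C$, called the components of $z$, such that $G(z)$ is a product of base polytopes $P_C\subseteq\mathbb R^C$ and the linear space parallel to $G(z)$ is*
$$L(z)=\Big\{v\in\mathbb R^N:\ \sum_{i\in C}v_i=0\ \text{ for every component }C\Big\}.$$

The point $z$ lies in the relative interior of $G(z)$. So for nonzero $v\in L(z)$, the line $z+\mathbb Rv$ meets $P$ in a segment with $z$ strictly between its endpoints. Both endpoints lie in proper faces of $G(z)$.

The next two lemmas are proved in Appendix A. The first uses the standard lifting of a generalized matroid to a matroid [22]. The second collects two standard observations; for part (a), compare [8].

**Lemma 2 (Reduction to matroid bases).** *Let $f$ be gross substitutes, let $x\in[0,1]^n$, and let $N'$ consist of $n$ new elements. There are a matroid on $N\cup N'$ and a point $z$ of its base polytope, with $z|_N=x$, such that every random base $Y$ with marginals $z$ satisfies $\mathbb Ef(Y\cap N)=f^+(x)$.*

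**Lemma 3 (Retaining and adding elements).**

*(a) Let $g$ be nonnegative, monotone and submodular, and let $0\le\gamma\le1$. If $\Pr(i\in X)\ge\gamma$ for every $i$ in a fixed set $T$, then $\mathbb Eg(X)\ge\gamma g(T)$.*

*(b) If two pairwise independent random sets are independent of each other, their union is pairwise independent. For monotone $f$, both $f^+$ and $f^{++}$ are nondecreasing in each coordinate.*

### 3.2 Removing negative correlations

The following lemma makes no assumption on the dependence within $Y$.

**Lemma 4 (Threshold coupling).** *Let $Y$ be a random set with marginals $z$. Let $b>0$ and $\sigma\ge\max_i z_i(1-z_i)$, and suppose that $\gamma=b-\sigma b^2$ lies in $(0,1]$. Let $U$ be uniform on $[0,1]$ and independent of $Y$. There is a set $X$, determined by $(Y,U)$, such that*
$$\mathbb EX=bz\wedge\mathbf 1,\qquad \operatorname{Cov}(X_i,X_j)\ge0\ \text{ for all }i,j,\qquad X\supseteq Y\ \text{ whenever }U\le\gamma .$$

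*Proof.* Put $m=bz\wedge\mathbf 1$. Call $i$ *heavy* if $m_i\ge\gamma$, and *light* otherwise. A light element has $m_i=bz_i<\gamma$, so $1-z_i>\sigma b$. Its threshold
$$a_i=\frac{\sigma b^2z_i}{1-z_i}$$
therefore satisfies $a_i\le bz_i<\gamma$. Define
$$
X_i=\begin{cases}
\mathbf 1\{U\le m_i\}, & i\text{ heavy},\\
\mathbf 1\{U\le\gamma\}, & i\text{ light and }i\in Y,\\
\mathbf 1\{U\le a_i\}, & i\text{ light and }i\notin Y.
\end{cases}
$$
Then $X\supseteq Y$ whenever $U\le\gamma$. Heavy elements have the required marginals. For a light element,
$$\mathbb EX_i=z_i\gamma+(1-z_i)a_i=bz_i .$$

If at least one of $i,j$ is heavy, the events $\{i\in X\}$ and $\{j\in X\}$ are nested. Hence $\mathbb EX_iX_j=\min\{m_i,m_j\}\ge m_im_j$.

If both are light, assume $z_i\le z_j$, so that $a_i\le a_j<\gamma$. The event $U\le a_j$ forces $j\in X$, whatever $Y$ is. Thus
$$
\mathbb EX_iX_j\ \ge\ \Pr(i\in X,\ U\le a_j)
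= z_ia_j+(1-z_i)a_i
=\frac{\sigma b^2z_i}{1-z_j}
\ \ge\ b^2z_iz_j .
$$
The last inequality uses $\sigma\ge z_j(1-z_j)$. ∎

### 3.3 Cancelling positive correlations

For a vector $v$ and $\alpha,\beta>0$, a *move from $z$ along $v$ with lengths $\alpha,\beta$* is the random point
$$
z'=\begin{cases}z+\alpha v&\text{with probability }\beta/(\alpha+\beta),\\ z-\beta v&\text{with probability }\alpha/(\alpha+\beta).\end{cases}
$$
It satisfies
$$\mathbb Ez'=z,\qquad \operatorname{Cov}(z')=\alpha\beta\,vv^\top.\tag{5}$$

**Lemma 5 (Cancellation).** *Let $X^0$ be a random set with marginals $m$. For $k=1,\dots,s$, let $m^k$ be a random vector with mean $m$. Conditionally on $m^k$, let $X^k$ be pairwise independent with marginals $m^k$. Suppose that weights $w_k\ge0$ satisfy*
$$\operatorname{Cov}(X^0_i,X^0_j)+\sum_{k=1}^sw_k\operatorname{Cov}(m^k_i,m^k_j)=0\qquad\text{for all }i\ne j.\tag{6}$$
*Then the mixture of $X^0,X^1,\dots,X^s$ with probabilities proportional to $1,w_1,\dots,w_s$ is pairwise independent with marginals $m$.*

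*Proof.* Every $X^k$ has marginals $m$. For $k\ge1$ and $i\ne j$, we have $\mathbb EX^k_iX^k_j=m_im_j+\operatorname{Cov}(m_i^k,m_j^k)$. Take the weighted average together with $X^0$ and use (6). ∎

Fix $P$ and $b$, and put $\gamma=b-b^2/4\in(0,1]$.

> **Algorithm 1. Pipage rounding with random stopping, from a point $z\in P$.**
>
> 1. Independently for each component $C$ of $z$, take a random vertex of $P_C$ with mean $z|_C$ and apply Lemma 4 with $\sigma=1/4$. Use a separate uniform variable for each component. The unions over all components define the distribution of a pair $(X^0,Y^0)$.
> 2. Compute $c_{ij}=\operatorname{Cov}(X^0_i,X^0_j)$. For distinct $i,j$ with $c_{ij}>0$, put
> $$\alpha_{ij}=\max\{t:\ z+t(e_i-e_j)\in P,\ \ z_i+t\le1/b\},\qquad w_{ij}=\frac{c_{ij}}{b^2\alpha_{ij}\alpha_{ji}} .$$
> Let $W$ be the sum of the weights $w_{ij}$ over these unordered pairs.
> 3. With probability $1/(1+W)$, stop and output a sample of $(X^0,Y^0)$.
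> 4. Otherwise choose a pair $\{i,j\}$ with probability $w_{ij}/W$. Move along $e_i-e_j$ with lengths $\alpha_{ij},\alpha_{ji}$, and restart from the new point.

*Proof of Theorem 2.* We first examine the pair $(X^0,Y^0)$. By Lemma 1(b), $Y^0$ is a vertex of $G(z)$, so it satisfies (i). The uniform variables are independent of $Y^0$, so Lemma 4 gives (iii). The set $X^0$ has marginals $m=bz\wedge\mathbf 1$. Its covariances are nonnegative within a component and zero between components.

Suppose $c_{ij}>0$ with $i\ne j$. Then $i$ and $j$ lie in one component, so $e_i-e_j\in L(z)$. Neither $X_i^0$ nor $X_j^0$ is constant, so $z_i,z_j<1/b$. Hence $\alpha_{ij},\alpha_{ji}>0$, and the algorithm is well defined.

Next consider the nonnegative integer
$$\Phi(z)=\dim G(z)+|\{i:z_i<1/b\}|\le2n .$$
A move stays in $G(z)$ and changes only coordinates that were below $1/b$, so neither term increases. It ends in a proper face of $G(z)$ or raises a coordinate to $1/b$, so at least one term decreases. The algorithm therefore stops after at most $2n$ moves.

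We prove (i)–(iii) for its output by induction on $\Phi(z)$. If $W=0$, then $X^0$ is pairwise independent and we are done. Otherwise, the induction hypothesis applies after every move. Property (i) follows because moves have mean $z$. Property (iii) is linear in the law of $(X,Y)$, so it is preserved by mixing.

For (ii), let $z'$ be the result of the move on $\{i,j\}$, and put $m'=bz'\wedge\mathbf 1$. Both changed coordinates are at most $1/b$ before and after the move, so $m'-m=b(z'-z)$. By (5), $m'$ has mean $m$. Its only nonzero covariance between distinct coordinates is
$$\operatorname{Cov}(m'_i,m'_j)=-b^2\alpha_{ij}\alpha_{ji}=-c_{ij}/w_{ij}.$$
Thus (6) holds, and Lemma 5 gives (ii). ∎

### 3.4 Proof of Theorem 1

Apply Theorem 2 to the matroid and point given by Lemma 2. The set $X\cap N$ is pairwise independent with marginals $bx\wedge\mathbf 1$. Conditionally on $Y$, it contains each element of $Y\cap N$ with probability at least $\gamma$. By Lemma 3(a),
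$$f^{++}(bx\wedge\mathbf 1)\ \ge\ \mathbb Ef(X\cap N)\ \ge\ \gamma\,\mathbb Ef(Y\cap N)=\gamma f^+(x).$$
This is (4), and $b=1$ gives the $4/3$ bound. Remark 1 gives tightness. The running time is verified in Appendix A.3. ∎

### 3.5 Illustrative example

Take the rank one uniform matroid on three elements, with $z=(\frac13,\frac13,\frac13)$ and $b=1$. All thresholds $a_i$ equal $\frac18$, so $c_{ij}=\frac18-\frac19=\frac1{72}$. All move lengths equal $\frac13$, so $w_{ij}=\frac18$. The algorithm stops with probability $\frac8{11}$.

Otherwise it reaches a permutation of $(\frac23,\frac13,0)$. There the remaining covariance is $\frac1{36}$, and its weight is again $\frac18$. The algorithm stops with probability $\frac89$, and otherwise reaches a vertex.

The output has size $0,1,2,3$ with probabilities $\frac8{33},\frac{20}{33},\frac2{33},\frac3{33}$, and is uniform given its size. Each element appears with probability $\frac13$ and each pair with probability $\frac19$. The expected rank is $\frac{25}{33}>\frac34$, whereas mutual independence gives $\frac{19}{27}<\frac34$.

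### 3.6 Spanning sets and a characterization of matroids

For $b=2$, property (iii) says that $X\supseteq Y$ with probability one.

**Corollary 1 (Pairwise independent spanning sets).** *For every point $z$ of a matroid base polytope, some pairwise independent set with marginals $2z\wedge\mathbf 1$ always contains a base.*

For example, suppose a graph has $k\ge2$ edge disjoint spanning trees. Take $z$ to be their average, and add independent edges as in the proof of Lemma 3(b). This gives a random spanning subgraph that is always connected, although its edges are pairwise independent with marginals $2/k$.

The matroid assumption in Theorem 2 is also necessary. For a family $\mathcal B$ of sets, let $\rho(\mathcal B)$ be the supremum of the numbers $\rho$ with the following property. For every $z\in\operatorname{conv}\mathcal B$, there are a random $Y\in\mathcal B$ and a pairwise independent $X$, both with marginals $z$, such that $\Pr(i\in X\cap Y)\ge\rho z_i$ for all $i$.

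**Corollary 2 (Dichotomy).** *Let $\mathcal B$ consist of at least two sets, all of the same size. If $\mathcal B$ is the family of bases of a matroid, then $\rho(\mathcal B)=3/4$. Otherwise $\rho(\mathcal B)\le1/2$.*

*Proof.* If $z$ lies on an edge of $\operatorname{conv}\mathcal B$, then $Y$ must be supported on the two endpoints.

For a matroid, Theorem 2 gives $\rho(\mathcal B)\ge3/4$. At the midpoint of an edge with direction $e_i-e_j$, the set $Y$ contains exactly one of $i,j$. Hence every admissible $\rho$ satisfies
$$\rho\le\mathbb E[X_iY_i+X_jY_j]\le\Pr(i\in X\text{ or }j\in X)=3/4 .$$

Otherwise, Lemma 1(a) gives an edge $[S,T]$ and distinct $i,j\in T\setminus S$. At $z=(1-\varepsilon)S+\varepsilon T$,
$$2\rho\varepsilon\le\mathbb E\big[(X_i+X_j)\mathbf 1\{Y=T\}\big]\le\Pr(Y=T)+\mathbb EX_iX_j=\varepsilon+\varepsilon^2 .$$
Let $\varepsilon\to0$. ∎

## 4 Worst case correlation gap under positive correlations

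The relaxation suggested in [16] is
$$f^{\ge}(x)=\max\{\mathbb Ef(X):\ \mathbb EX=x,\ \ \mathbb EX_iX_j\ge x_ix_j\ \text{ for all }i\ne j\}.$$
Here positive covariances need not be cancelled, so Lemma 4 alone suffices.

**Theorem 3 (Universal bound under positive correlations).** *Let $f:2^N\to\mathbb R_+$ be any monotone function. Let $x\in[0,1]^n$ and $\sigma=\max_ix_i(1-x_i)$. Then*
$$f^{\ge}(x)\ \ge\ (1-\sigma)f^+(x)\ \ge\ \tfrac34f^+(x).$$
*For every value of $\sigma\in(0,1/4]$, the first inequality is attained by a monotone submodular function.*

*Proof.* Let $Y$ attain (1), and apply Lemma 4 with $b=1$. The resulting $X$ is feasible for $f^{\ge}(x)$. Since $f$ is nonnegative and monotone,
$$\mathbb Ef(X)\ge\mathbb E\big[f(Y)\mathbf 1\{U\le1-\sigma\}\big]=(1-\sigma)f^+(x).$$

For tightness, write $\sigma=p(1-p)$ with $0<p\le\frac12$. Let $x_1=p$, and let the other marginals be at most $p$ and sum to $1-p$. The function $f(S)=\min\{|S|,1\}$ has $f^+(x)=1$. The pointwise inequality of Kounias [14],
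$$f(X)\le\sum_iX_i-\sum_{i>1}X_1X_i,$$
gives $f^{\ge}(x)\le1-p(1-p)$. ∎

So the failure of the $4/3$ bound in [16, 20] depends on forbidding positive correlations. Forbidding only negative correlations never costs more than $4/3$.

## 5 Asymptotic correlation gap with small marginal probabilities

**Theorem 4 (Vanishing loss).** *Let $0<p<1$ and $x\in[0,p]^n$.*

*(a) If $f$ is a weighted matroid rank function, then $f^{++}(x)\ge(1-\sqrt p)^2f^+(x)$.*

*(b) If $f$ is nonnegative, monotone and gross substitutes, then $f^{++}(x)\ge(1-3p^{1/3})f^+(x)$.*

We cannot simply use $\sigma=p$ in Algorithm 1, because its moves may make the coordinates large. Instead we use a different stopping distribution, whose covariances can be cancelled by moves of small variance. We give up on retaining an element once its coordinate exceeds a threshold $\eta$, and a second moment bound shows that little is lost in this way.

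### 5.1 A random base with controlled covariance

Anari, Oveis Gharan and Vinzant proved that, for every matroid, the polynomial $\sum_{B\text{ base}}\prod_{i\in B}u_i$ is log-concave on the positive orthant [3, Theorem 4.2]. The next lemma is a standard consequence; compare [3, Section 2].

**Lemma 6 (Covariance decomposition).** *Let $z$ lie in the relative interior of the base polytope of a matroid of rank $r\ge1$. There are a random base $Y$ with marginals $z$ and a positive semidefinite matrix $D$ such that*
$$D\mathbf 1=0,\qquad D_{ii}\le z_i^2,\qquad \operatorname{Cov}(Y_i,Y_j)=-D_{ij}-\frac{z_iz_j}{r}\quad(i\ne j).$$

*Proof.* Let $Y$ have maximum entropy among random bases with marginals $z$. Its law has full support because $z$ is in the relative interior. The Lagrange conditions then give $\Pr(Y=B)\propto\prod_{i\in B}\lambda_i$ for some positive numbers $\lambda_i$.

It follows that $g(u)=\mathbb E\prod_{i\in Y}u_i$ is log-concave, and hence
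$$H:=-\nabla^2\log g(\mathbf 1)=\operatorname{diag}(z)-\operatorname{Cov}(Y)\succeq0 .$$
Since $|Y|=r$ always, we have $H\mathbf 1=z$ and $\mathbf 1^\top H\mathbf 1=r$. The Cauchy–Schwarz inequality for $H$ gives $(z^\top v)^2\le r\,v^\top Hv$ for all $v$. Thus $D=H-zz^\top/r$ is positive semidefinite. It satisfies $D\mathbf 1=0$ and $D_{ii}=(1-1/r)z_i^2$, and it has the stated off-diagonal entries. ∎

### 5.2 Rounding with an exceptional set

In the next lemma, $K$ holds the elements that we give up on. We apply the lemma with $A=N$; smaller sets $A$ are needed for the induction.

**Lemma 7.** *Let $P$ be the base polytope of a matroid on $N$, and let $0<\eta<1$. For every $z\in P$ and $A\subseteq N$, there are a random base $Y$ and random sets $X,K\subseteq A$ such that:*

*(i) $\mathbb EY=z$, and $X$ is pairwise independent with marginals $z|_A$;*

*(ii) for every base $B$, every $J\subseteq A$ and every $i\in(B\cap A)\setminus J$,*
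$$\Pr(i\in X,\ Y=B,\ K=J)\ge(1-\eta)\Pr(Y=B,\ K=J);$$

*(iii) $\Pr(i\in Y\cap K)\le z_i^2/\eta$ for every $i\in A$.*

*Proof.* We use induction on $\dim G(z)+|A|$.

*Case 1: some $j\in A$ has $z_j>\eta$.* Apply the induction hypothesis to $z$ and $A-j$. Always add $j$ to $K$. Add $j$ to $X$ with probability $z_j$, independently of everything else. Properties (i) and (ii) are preserved, and $\Pr(j\in Y\cap K)=z_j\le z_j^2/\eta$.

*Case 2: $z_i\le\eta$ for all $i\in A$.* We first construct a stopping triple $(X^0,Y^0,K^0)$ with $K^0=\emptyset$, treating the components of $z$ independently.

On a singleton component $\{i\}$ we have $z_i\in\{0,1\}$, and $z_i=0$ if $i\in A$. Put $Y_i^0=z_i$ and leave $i$ out of $X^0$.

Any other component $C$ has rank $r=\sum_{i\in C}z_i\ge1$, and $z|_C$ is in the relative interior of $P_C$. Take $Y^0\cap C$ and a matrix $D^C$ from Lemma 6, and put
$$h=1+\frac{1-\eta}{\eta r}\le\frac1\eta .$$
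Independently of $Y^0$, choose one of three options:

- With probability $1-\eta$, set $X^0\cap C=Y^0\cap C\cap A$.
- With probability $\eta/h$, include each $i\in C\cap A$ independently with probability $hz_i\le1$.
- With the remaining probability, set $X^0\cap C=\emptyset$.

The last two options use the scaled product construction of [18, Lemma 2.1]. The marginals on $C\cap A$ equal $z_i$. For distinct $i,j\in C\cap A$,
$$\operatorname{Cov}(X^0_i,X^0_j)=(1-\eta)\operatorname{Cov}(Y^0_i,Y^0_j)+\eta(h-1)z_iz_j=-(1-\eta)D^C_{ij}.$$
The first option ensures that the stopping triple satisfies (ii).

Let $D$ be the block diagonal matrix with blocks $D^C$, and with zero blocks on singleton components. Then $\operatorname{Cov}(X^0_i,X^0_j)=-(1-\eta)D_{ij}$ for all distinct $i,j\in A$. The matrix $D$ is positive semidefinite, and its range lies in $L(z)$. We can therefore write
$$D=\sum_{k=1}^sv^k(v^k)^\top$$
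with nonzero vectors $v^k\in L(z)$. The sum is empty if $D=0$, and in particular if $z$ is a vertex.

For each $k$, let $z^k$ be the move along $v^k$ with the largest lengths $\alpha_k,\beta_k$ that stay in $P$. Put
$$w_k=\frac{1-\eta}{\alpha_k\beta_k},\qquad W=\sum_kw_k .$$
With probability $1/(1+W)$, output the stopping triple. With probability $w_k/(1+W)$, draw $z^k$ and output the triple given by the induction hypothesis for $(z^k,A)$. The hypothesis applies because $z^k$ lies in a proper face of $G(z)$.

By (5), each move has mean $z$ and $\sum_kw_k\operatorname{Cov}(z^k)=(1-\eta)D$. So $\mathbb EY=z$, and Lemma 5 applied on $A$ gives the rest of (i). Property (ii) is preserved by mixing. Finally, since $K^0=\emptyset$,
$$
\Pr(i\in Y\cap K)\le\frac{\sum_kw_k\,\mathbb E(z^k_i)^2}{\eta(1+W)}
=\frac{Wz_i^2+(1-\eta)D_{ii}}{\eta(1+W)}\le\frac{z_i^2}{\eta},
$$
where the last step uses $D_{ii}\le z_i^2$. ∎

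### 5.3 Proof of Theorem 4

*(a)* Take a random set attaining $f^+(x)$, and choose a maximum weight independent subset of it. The marginals $y$ of this subset satisfy $y\le x$ and $\sum_iw_iy_i=f^+(x)$, where $w$ is the weight vector of $f$.

Add $n$ free elements to the matroid and truncate it to rank $n$. Padding each independent set with new elements extends $y$ to a point of the resulting base polytope. Apply Lemma 7 to this point with $\eta=\sqrt p$ and $A$ equal to the whole ground set. Then restrict $X,Y,K$ to $N$.

The set $X\cap Y$ is independent in the original matroid, and
$$\Pr(i\in X\cap Y)\ge(1-\eta)\Big(y_i-\frac{y_i^2}\eta\Big)\ge(1-\sqrt p)^2y_i .$$
By Lemma 3(b),
$$f^{++}(x)\ge f^{++}(y)\ge\mathbb Ef(X)\ge(1-\sqrt p)^2f^+(x).$$

*(b)* Put $\eta=p^{1/3}$. Apply Lemma 2 at $(1-\eta)x$, apply Lemma 7 with $A$ equal to the whole ground set, and restrict $X,Y,K$ to $N$. Since $f^+$ is concave and nonnegative, we obtain
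$$\mathbb Ef(Y)=f^+((1-\eta)x)\ge(1-\eta)f^+(x),\qquad \Pr(i\in Y\cap K)\le\frac{p\,x_i}{\eta}=\eta^2x_i.\tag{7}$$

Let $R$ have mutually independent elements with marginals $\eta x$, and let it be independent of $(X,Y,K)$. The set $R\cup X$ is pairwise independent with marginals at most $x$. Hence $f^{++}(x)\ge\mathbb Ef(R\cup X)$.

Write $f(i\mid S)=f(S+i)-f(S)$ and $R_{<i}=R\cap\{1,\dots,i-1\}$. Submodularity and telescoping give
$$\sum_i\eta x_i\,\mathbb Ef(i\mid R)\le\sum_i\mathbb E\big[R_i\,f(i\mid R_{<i})\big]=\mathbb Ef(R)-f(\emptyset)\le f^+(x).\tag{8}$$

Now condition on $(R,Y,K)$ and apply Lemma 3(a) to $g(S)=f(R\cup S)$ and $T=Y\setminus K$. This gives the first inequality below:
$$
\begin{aligned}
\mathbb Ef(R\cup X)&\ge(1-\eta)\,\mathbb Ef\big(R\cup(Y\setminus K)\big)\\
&\ge(1-\eta)\Big(\mathbb Ef(Y)-\sum_i\Pr(i\in Y\cap K)\,\mathbb Ef(i\mid R)\Big)\\
&\ge(1-\eta)(1-2\eta)f^+(x).
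\end{aligned}
$$
The second inequality uses monotonicity, submodularity and the independence of $R$ from $(Y,K)$. The third uses (7) and (8). Since $(1-\eta)(1-2\eta)\ge1-3\eta$, the proof is complete. ∎

**Remark 3 (Higher order independence).** Neither Theorem 1 nor Theorem 4 extends to $t$-wise independence with $t\ge3$. For $f(S)=\min\{|S|,1\}$ and marginals $1/n$, we have $f^+=1$. By Bonferroni's inequality, every $3$-wise independent distribution has expected value at most
$$1-\binom n2\frac1{n^2}+\binom n3\frac1{n^3}=\frac23+\frac1{3n^2}.$$

## 6 Conclusion

The $4/3$ conjecture becomes true in every dimension after either of two changes: restricting the function to gross substitutes, or allowing positive correlations. For gross substitutes with small marginals, pairwise independence loses almost nothing. The equality of the pairwise and mutually independent worst cases found in [16] therefore does not extend to this class.

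Two questions remain open. The first is the exact dependence on $p$ in Theorem 4. The instance in Theorem 3 shows that the relative loss can be at least $p(1-p)$ when $p\le1/2$, and we do not know whether a larger loss is possible. The second is whether rank one remains the worst case among gross substitutes under $t$-wise independence for each fixed $t\ge3$. It is the worst case under mutual independence and, by Theorem 1, for $t=2$.

## Appendix A Proofs of Results

### A.1 Proof of Lemma 2

By linear programming duality in (1), there is an affine function $\ell$ with $\ell\ge f$ on $\{0,1\}^n$ and $\ell(x)=f^+(x)$. Define
$$\mathcal F=\{S\subseteq N:f(S)=\ell(S)\},\qquad \mathcal B=\{S\cup S':\ S\in\mathcal F,\ S'\subseteq N',\ |S|+|S'|=n\}.$$

An optimal distribution in (1) is supported on $\mathcal F$. Pad its sets to size $n$ with uniformly chosen elements of $N'$. This gives a point $z\in\operatorname{conv}\mathcal B$ that equals $x$ on $N$ and equals $1-\frac1n\sum_ix_i$ on each element of $N'$. Every random $Y\in\mathcal B$ with marginals $z$ satisfies
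$$\mathbb Ef(Y\cap N)=\mathbb E\ell(Y\cap N)=\ell(x)=f^+(x).$$

It remains to check the base exchange axiom for $\mathcal B$. Besides (3), a gross substitutes function has the following properties [15, Remark 3.3].

- **(E1)** If $|S|<|T|$, then $f(S)+f(T)\le f(S+j)+f(T-j)$ for some $j\in T\setminus S$.
- **(E2)** If $|S|=|T|$ and $i\in S\setminus T$, then $f(S)+f(T)\le f(S-i+j)+f(T+i-j)$ for some $j\in T\setminus S$.

All of these exchanges preserve $\ell(S)+\ell(T)$. So if $S,T\in\mathcal F$, the two sets produced by (3), (E1) or (E2) also lie in $\mathcal F$.

Take $B_1=S\cup S'$ and $B_2=T\cup T'$ in $\mathcal B$, and let $i\in B_1\setminus B_2$. We need $j\in B_2\setminus B_1$ with $B_1-i+j\in\mathcal B$.

- *Suppose $i\in N'$.* If $T'\setminus S'$ is nonempty, take $j$ from it. Otherwise $|T'|<|S'|$, so $|S|<|T|$, and (E1) supplies $j$.
- *Suppose $i\in N$ and $|S|>|T|$.* By (3), either $S-i+j\in\mathcal F$ for some $j\in T\setminus S$, or $S-i\in\mathcal F$. In the second case take any $j\in T'\setminus S'$, which exists because $|T'|>|S'|$.
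- *Suppose $i\in N$ and $|S|\le|T|$.* Apply (E1) repeatedly, keeping $S$ fixed, to obtain a subset of $T$ that lies in $\mathcal F$ and has size $|S|$. Then (E2) supplies $j$. ∎

### A.2 Proof of Lemma 3

*(a)* For $i\in T$, put
$$d_i=g(T\cap\{1,\dots,i\})-g(T\cap\{1,\dots,i-1\})\ge0 .$$
Monotonicity and submodularity give $g(X)\ge g(X\cap T)\ge g(\emptyset)+\sum_{i\in T}d_iX_i$. Therefore
$$\mathbb Eg(X)\ge g(\emptyset)+\gamma\big(g(T)-g(\emptyset)\big)\ge\gamma g(T).$$

*(b)* The probability that the union misses both $i$ and $j$ is the product of the corresponding probabilities for the two sets. Each of these factors over $i$ and $j$, so the union is pairwise independent.

To raise marginals from $y$ to $x\ge y$, add each $i$ with $y_i<1$ independently with probability $(x_i-y_i)/(1-y_i)$. This preserves pairwise independence and cannot decrease a monotone function. ∎

### A.3 Running time in Theorem 1

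Time is measured in $n$ and the bit lengths of $x$, $b$ and the values of $f$.

The greedy algorithm maximizes $f-\ell$ for every affine $\ell$ [15]. This gives a separation oracle for the dual of (1), so the ellipsoid method finds the function $\ell$ of Appendix A.1 [11]. We then have the point $z$, one member of $\mathcal B$, and a membership test for $\mathcal B$. The rank $\operatorname{rk}(Q)=\max_{B\in\mathcal B}|B\cap Q|$ is found by at most $n$ improving single exchanges.

In Algorithm 1, the longest step within $P$ from $z$ along $e_i-e_j$ is
$$\min\Big\{\operatorname{rk}(Q)-\sum_{k\in Q}z_k:\ i\in Q,\ j\notin Q\Big\}.$$
This is a submodular minimization problem. These quantities determine the lengths $\alpha_{ij}$. They also determine the components, since $i$ and $j$ share a component exactly when the steps in both directions are positive.

In polynomial time, $z$ can be written as a convex combination of polynomially many bases [11, 21]. All bases with positive weight lie in $G(z)$, and their restrictions give the random vertices in Step 1. The covariances $c_{ij}$ are then computed exactly from the thresholds in Lemma 4.

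Let $q$ be a common denominator of $1/b$ and the coordinates of the initial point. All move lengths, and hence all coordinates visited, are multiples of $1/q$, so bit lengths remain polynomial. The matroid has $2n$ elements, so there are at most $4n$ moves. Every random choice has rational probabilities and can be made exactly in expected polynomial time. ∎
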